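# The Limits of Labeling for Joint Routing and Speed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch-and-price methods for joint routing and speed optimization generate routes with a labeling algorithm. Fukasawa, He, Santos and Song designed one for a convex fuel curve shared by all arcs. We determine how far this assumption can be relaxed when elementary routes are priced exactly. Fix any finite set of piecewise rational fuel curves, with one degenerate form excluded, and consider instances with $n$ customers and $w$ distinct time windows. If the curves are convex in travel time and agree up to a rescaling of distance, then $O(n^34^n)$ partial routes suffice. For every other set of curves the worst case is $w^{\Theta(n)}$, for $13\le w\le n$: that many routes can become optimal as the depot's closing time varies. Two speed levels or two speed limits already have this effect. These bounds are unconditional. Under the Exponential Time Hypothesis, and for large $w$, the lower bound also holds for the running time of every exact algorithm. With load-dependent costs, $n^{\Omega(n)}$ routes can be needed even without customer time windows. Finally, within the convex model, the original dominance rule can keep $5^{n-o(n)}$ labels, exponentially more than necessary.

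## 1 Introduction

A vehicle saves fuel by slowing down, but it may then miss a time window. Routes and speeds should therefore be chosen together. Fukasawa et al. (2016) formulated this task as the joint routing and speed optimization problem (JRSP) and solved it by branch-cut-and-price. Their pricing algorithm extends partial routes, stored as labels, and discards a label when another label dominates it. It assumes that all arcs share one strictly convex fuel function and one speed limit.

Applications often depart from this model. Roads have different speed limits, ships pay more for fuel in emission control areas, and speeds are frequently restricted to a few levels. We study the following question.

> For which fuel models can dominance reduce the roughly $n!$ elementary routes to $2^{O(n)}$ labels, and how many labels are needed for the other models?

We answer it for fixed finite sets of piecewise rational fuel curves, subject to the nondegeneracy condition in Definition 1. Call such a set *uniform* if its curves are convex in travel time and coincide after distances are rescaled. This is essentially the model of Fukasawa et al. Let $w$ be the number of distinct customer time windows. We prove four results about exact pricing of elementary routes.

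- For a uniform model, comparing each partial route with all its competitors together leaves $O(n^34^n)$ partial routes (Proposition 1).
- The rule of Fukasawa et al. can keep $5^{n-o(n)}$ labels. The same holds for any rule that discards one of their labels only when a single partial route is better at all its speeds (Proposition 2).
- For every non-uniform model and $13\le w\le n$, a labeling algorithm that uses the depot's closing time only to close routes needs $w^{\Omega(n)}$ labels in the worst case (Proposition 3). For large $w$, the Exponential Time Hypothesis (ETH) gives the same bound on the running time of any exact algorithm (Proposition 4). Both bounds are tight up to the constant in the exponent (Proposition 5).
- With the load-dependent costs of the pollution routing problem, both lower bounds become $n^{\Omega(n)}$, and no customer time windows are needed (Proposition 6).

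In particular, replacing a convex range of speeds by two speed levels raises the worst case from single exponential to $n^{\Theta(n)}$. Our examples use numbers of high precision. They limit exact algorithms, and they do not predict performance on benchmark data.

Section 2 discusses earlier work and Section 3 defines the problem. Sections 4 and 5 treat uniform and non-uniform models. Section 6 treats load-dependent costs, and Section 7 lists open questions.

## 2 Literature Review

### 2.1 Routing with speed decisions

On a fixed route, convex speed optimization is solved efficiently with a common fuel function (Hvattum et al. 2013) and with arc-dependent ones (He et al. 2017). Our results separate these two cases once the route is also a decision. Deng et al. (2018) prove NP-hardness and give an approximation scheme for choosing a path and its speeds under a deadline.

Bektaş and Laporte (2011) introduce the pollution routing problem and solve it with discretized speeds. Fukasawa et al. (2016) keep speeds continuous. Schaudt and Bektaş improve on their computational results with a new dominance rule. We know of no earlier worst-case bounds on the number of labels for these problems.

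Dominance by a set of cost functions is an established technique (Ioachim et al. 1998), and Baum et al. (2020) propagate such functions for continuous speeds. The new part of Proposition 1 is the bound on the number of functions that survive.

### 2.2 Exact exponential algorithms

Held and Karp (1962) solve the traveling salesman problem in $2^{O(n)}$ time by dynamic programming over subsets. Under ETH, no such running time is possible for channel assignment (Socała 2016) or subgraph isomorphism (Cygan et al. 2017).

Socała's reduction passes through matchings of prescribed weight, and it is the closest precursor of ours. From Cygan et al. we take the idea of enumerating the class sizes of an assignment. Our upper bound for non-uniform models uses the rank argument of Bodlaender et al. (2015).

## 3 Problem Description

### 3.1 Fuel models

**Definition 1.** A *fuel curve* is a finite list of pieces $(U,f)$. Here $U$ is a closed interval of speeds, possibly a point, with positive rational endpoints. The rate $f$ is a rational function over $\mathbb Q$ that is finite and positive on $U$. Unless $U$ is a point, we require that $f$ is not of the form $a-b/v$ with $b>0$. A *fuel model* is a finite set of fuel curves.

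The excluded form is strictly concave, so every convex rational function is allowed, as is every polynomial and every finite set of speed levels.

Each arc is assigned one curve of the model. On an arc of length $d$, the vehicle chooses one piece and one speed $v\in U$, and pays $df(v)$. Waiting is free. If it spends time $d\lambda$ on the arc, waiting included, we call $\lambda$ the *pace*. The least cost at that pace is $d\varphi(\lambda)$, where

$$\varphi(\lambda)=\min\{f(v):(U,f)\text{ is a piece},\ v\in U,\ 1/v\le\lambda\}.$$

The function $\varphi$ is positive, nonincreasing, lower semicontinuous and eventually constant. It is infinite for $\lambda<1/u$, where $u$ is the top speed of the curve.

**Definition 2.** A model is *uniform* if there is one convex function $\varphi$ such that each curve $c$ satisfies $\varphi_c(\lambda)=\kappa_c\varphi(\lambda/\kappa_c)$ for some $\kappa_c>0$.

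One convex rate on an interval of speeds is a uniform model. The following models are not uniform:

- two speed levels, of which the slower is cheaper;
- one increasing rate with a common lowest speed and two speed limits;
- one rate and one speed range with two fuel prices.

### 3.2 The pricing problem

The network is a complete directed graph with depot $0$ and customers $1,\dots,n$. Arcs have lengths $d_{ij}>0$, which need not be symmetric. Customer $i$ has a window $[a_i,b_i]$, a service duration $\tau_i$, a demand $q_i$ and a dual value $\mu_i$. All data are rational.

A route leaves the depot at time $0$, starts each service within its window, respects the capacity $Q$, and returns by the closing time $b_0$. Since waiting is free, we may assume that it returns exactly at $b_0$. All routes and walks below are elementary.

The *pricing problem* asks for a route and a schedule that minimize the reduced cost, which is the fuel cost minus the duals of the visited customers. Running times refer to deciding whether this minimum is at most a given rational number. The model is fixed, constants may depend on it, and $O^*$ hides factors polynomial in the input length.

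A walk from the depot has *state* $x=(S,j)$ if it visits the customer set $S$ and ends at $j$. Let $G_P(t)$ be the least fuel cost of a walk $P$ when service at $j$ starts at time $t\in[a_j,b_j]$. Let $G_x$ be the pointwise minimum of $G_P$ over the walks with state $x$. Both functions are nonincreasing.

**Definition 3.** A family of walks is *sufficient* if every finite value $G_x(t)$ is attained by a member with state $x$.

For every $b_0$ and all duals, an optimal route can be obtained by extending a member of a sufficient family to the depot.

## 4 Dominance Rules for Uniform Models

### 4.1 Set dominance

Process the states in order of $|S|$. At each state, extend the walks kept at its predecessors. Then delete walks one at a time, as long as the pointwise minimum of their cost functions does not change. By induction this minimum is $G_x$, so the kept walks form a sufficient family.

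**Proposition 1.** *For a uniform model, this algorithm keeps $O(n^23^{|S|})$ walks at state $(S,j)$, and $O(n^34^n)$ walks in total. It solves the pricing problem in time $O^*(2^{O(n)})$.*

Multiply each arc length by the factor $\kappa_c$ of its curve, so that all arcs have the same convex $\varphi$. All walks with state $x=(S,j)$ spend the same service time before reaching $j$. We subtract it from the clock. Then $x$ has a window $[a_x,b_x]$ and service takes no time. The initial state has window $[0,0]$.

The first lemma adapts Proposition 1 of Fukasawa et al. (2016).

**Lemma 1.** *If $G_P(t)$ is finite, it is attained by a schedule whose pace is constant after the last earlier state served at an endpoint of its window.*

*Proof.* Among the cheapest schedules, take one that minimizes $\sum_e d_e\lambda_e^2$. Suppose the pace changes at a state served strictly inside its window. Move that service time slightly so that the two paces become closer. By convexity the cost does not increase, while $\sum_e d_e\lambda_e^2$ decreases. This is a contradiction. ∎

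A *source* is a pair $(z,s)$ in which $z$ is a state, $s\in\{a_z,b_z\}$, and $F=G_z(s)$ is finite. Fix a source. On a path of states from $z$, write $D_y$ for the distance from $z$ to $y$.

The path is a *ray* of pace $\lambda$ if $s+\lambda D_y\in[a_y,b_y]$ at each of its states. The ray is *optimal* if

$$G_y(s+\lambda D_y)=F+D_y\varphi(\lambda)<\infty$$

at its last state. Every prefix of an optimal ray is optimal.

Call a state $y\ne z$ *$\lambda$-open* if optimal rays reach it with some paces $\lambda'\le\lambda$ and $\lambda''\ge\lambda$. The paces for which $y$ is open form an interval.

**Lemma 2.** *Consider a path from $z$ whose later states are all $\lambda$-open. At each state $y$ on it, $t_y:=s+\lambda D_y\ge a_y$ and*

$$G_y(\min\{t_y,b_y\})\le F+D_y\varphi(\lambda).\tag{1}$$

*The inequality is strict if $t_{y'}>b_{y'}$ for $y'=y$ or for an earlier state $y'$ of the path.*

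*Proof.* The claim holds at $z$. Assume that it holds at the predecessor of $y$.

If $t_y\in[a_y,b_y]$, traverse the next arc at a pace of at least $\lambda$. This gives (1) and preserves strictness.

If $t_y>b_y$, take an optimal ray to $y$ with pace $\lambda''\ge\lambda$ and length $D''$. It arrives by $b_y$, so $D''<D_y$. Hence

$$G_y(b_y)\le F+D''\varphi(\lambda'')<F+D_y\varphi(\lambda).$$

If $t_y<a_y$, then waiting gives $G_y(a_y)\le F+D_y\varphi(\lambda)$. Take an optimal ray to $y$ with pace $\lambda'\le\lambda$ and length $D'$. It arrives no earlier than $a_y$, so $D'>D_y$. Its cost $F+D'\varphi(\lambda')$ therefore exceeds $G_y(a_y)$. Since $G_y$ is nonincreasing, this contradicts its optimality. ∎

*Proof of Proposition 1.* Each walk $P$ kept at $x=(S,j)$ has a time $t_P$ at which it is the only kept walk attaining the finite value $G_x(t_P)$. By Lemma 1, its schedule ends with an optimal ray, say of pace $\lambda_P$ from a source $(z,s)$. Define the *type* of $P$ to be this source together with the set of $\lambda_P$-open states that lie on paths from $z$ to $x$.

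Suppose two kept walks $P$ and $P'$ have the same type, and their rays have lengths $D\ge D'$. Every state after $z$ on the ray of $P'$ is $\lambda_{P'}$-open, hence $\lambda_P$-open. Apply Lemma 2 to that path with $\lambda=\lambda_P$. Since $s+\lambda D'\le t_P\le b_x$,

$$G_x(t_P)\le G_x(s+\lambda D')\le F+D'\varphi(\lambda)\le F+D\varphi(\lambda)=G_x(t_P).$$

Equality holds throughout. Thus $D'=D$, and at pace $\lambda$ the path is never early or late. The part of $P'$ before the source costs $F$, so $P'$ also attains $G_x(t_P)$. This contradiction shows that kept walks have distinct types.

For each $S'\subset S$, there are at most $2n$ sources with customer set $S'$. At most $N=n2^{|S\setminus S'|}$ states lie between such a source and $x$. Each is open on an interval of paces, so at most $2N+1$ sets of open states occur. Summing over $S'$ gives $O(n^23^{|S|})$ types. Summing over the states gives $O(n^34^n)$.

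By Lemma 1, each $G_P$ is the minimum of $O(n)$ functions of the form $F+D\varphi((t-s)/D)$, each restricted to an interval. The constants $F$ are computed recursively along $P$. These functions are piecewise rational of bounded degree, with coefficients of polynomial size in a fixed number field. Each deletion test therefore reduces to univariate root isolation. It takes time polynomial in the input length and the number of walks. ∎

**Remark 1.** The count does not use rationality. It holds for every positive, continuous, convex rate on a closed interval of speeds.

### 4.2 Pairwise dominance

In the algorithm of Fukasawa et al. (2016), a customer is *active* if it is served at an endpoint of its window. A label stores a walk, the last customer declared active, and the time and cost at that customer. It also stores the interval $S_v$ of constant speeds at which the rest of the walk is feasible without waiting. Each extension declares the new customer active at either endpoint, or continues at the same speed.

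**Definition 4.** A walk $P'$ *beats* a label if it ends at the same customer, visits a subset of the label's customers, and has the following property. For each speed in $S_v$, some schedule of $P'$ finishes no later and has strictly smaller reduced cost.

The rule in Proposition 3 of Fukasawa et al. discards a label only if some walk beats it.

**Proposition 2.** *Let $f$ be positive, continuous, increasing and strictly convex on $[l,u]$, where $0<l<u$. For infinitely many $n$ there is an instance on which their labeling algorithm keeps at least $5^{n-o(n)}$ labels, under any rule that discards only beaten labels.*

Appendix A gives the construction. It also shows that the count is not caused by ties.

## 5 Non-Uniform Models

The lower bound charges a price $\beta$ for time. In a non-uniform model, we can move distance between two arcs so that the travel time changes while the priced cost stays fixed. Many routes then have the same priced cost, and the best of them is the one that returns exactly at $b_0$.

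### 5.1 Two ways to travel

For a curve $c$ and $\beta>0$, let

$$k_c(\beta)=\min_\lambda\{\varphi_c(\lambda)+\beta\lambda\},$$

and let $Z_c(\beta)$ be the set of minimizers. If the speed $v$ attains $\varphi_c(\lambda)$, then

$$\psi_c(\lambda):=\varphi_c(\lambda)+\beta\lambda-k_c(\beta)=\bigl[f(v)+\beta/v-k_c(\beta)\bigr]+\beta(\lambda-1/v).$$

Both terms are nonnegative. By Definition 1, the bracket has finitely many zeros on each piece, all of finite order. Hence $Z_c(\beta)$ is finite. For fixed $\beta$ there are also a constant $c_0>0$ and an integer $\alpha\ge1$ with

$$\psi_c(\lambda)\ge c_0\min\{1,\operatorname{dist}(\lambda,Z_c(\beta))\}^{\alpha}\quad\text{for all }c\text{ and }\lambda.\tag{2}$$

**Lemma 3.** *A non-uniform model has an algebraic $\beta>0$, curves $1$ and $2$ (possibly equal), and paces $\lambda_i\in Z_i(\beta)$ such that*

$$\theta:=\frac{\lambda_1}{k_1(\beta)}-\frac{\lambda_2}{k_2(\beta)}\ne0.$$

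*Proof.* The suitable values of $\beta$ form a semialgebraic set defined over $\mathbb Q$. If this set is nonempty, it contains an algebraic number. Suppose it is empty.

Then each $Z_c(\beta)$ is a single point $\lambda_c(\beta)$. The concave function $k_c$ is therefore continuously differentiable, with derivative $\lambda_c$. Moreover, $k_c'/k_c$ does not depend on $c$, so $k_c=\kappa_ck_1$ for constants $\kappa_c>0$. We claim that

$$\varphi_c(\lambda)=\sup_{\beta>0}\{k_c(\beta)-\beta\lambda\}.\tag{3}$$

The left side is always at least the right side, and equality holds at $\lambda=\lambda_c(\beta)$. As $\beta\to\infty$, this point tends to $1/u$. As $\beta\to0$, it tends to the smallest minimizer $\lambda_F$ of $\varphi_c$. By continuity of $\lambda_c$, (3) holds on $(1/u,\lambda_F)$. For $\lambda\ge\lambda_F$, let $\beta\to0$. For $\lambda\le1/u$, let $\beta\to\infty$ and use lower semicontinuity.

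By (3), every $\varphi_c$ is convex and equals $\kappa_c\varphi_1(\lambda/\kappa_c)$. So the model is uniform, a contradiction. ∎

Fix these data, and write $k_i=k_i(\beta)$ and $\sigma=\lambda_1+\lambda_2$. These numbers are algebraic, as are the elements of $Z_1(\beta)$ and $Z_2(\beta)$.

### 5.2 The construction

An *assignment instance* has $g$ items and $p$ bins, whose prescribed sizes sum to $g$. Putting item $j$ in bin $r$ has an integer weight $\omega(j,r)\in[0,W]$, where $W\ge1$. The question is whether some assignment with these bin sizes has total weight equal to a given integer $\omega^*\in[0,gW]$. List the bins with multiplicity as $\pi(1)\le\dots\le\pi(g)$.

Create one customer for each item, and further customers $A_1,\dots,A_{g-1}$ called *anchors*. The depot serves as the anchor $A_0=A_g$. Thus $n=2g-1$. Service durations are zero and the capacity does not bind.

**Arcs.** Put $\rho=2^{-g}$, $\varepsilon=\rho^{2g+2}/W$, and $\ell_e=1+\rho^e$ for $e=1,\dots,2g$. For each item $j$ and each $i=1,\dots,g$:

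- arc $(A_{i-1},j)$ has curve 1 and length $\ell_{2i-1}+\varepsilon\,\omega(j,\pi(i))/k_1$;
- arc $(j,A_i)$ has curve 2 and length $\ell_{2i}-\varepsilon\,\omega(j,\pi(i))/k_2$.

Every other arc has length $3/2$ and a curve $i\in\{1,2\}$ with the larger $k_i$. For large $g$ all lengths lie in $[3/4,3/2]$, so the triangle inequality holds.

**Windows.** For $0<i<g$, the *signature* of $A_i$ is $(\pi(i),\pi(i+1))$. The anchors with a given signature form a run $A_i,\dots,A_{i'}$. They share the window $[(i-\frac13)\sigma,(i'+\frac13)\sigma]$. All items have the window $[0,g\sigma-\lambda_2/2]$. This makes at most $2p$ distinct windows.

**Closing time.** Let $(z_e^*,k_e^*)$ be $(\lambda_1,k_1)$ for odd $e$ and $(\lambda_2,k_2)$ for even $e$. Define

$$K=\sum_e\ell_ek_e^*,\qquad T=\sum_e\ell_ez_e^*+\varepsilon\theta\omega^*.$$

**Rounding.** Let $\xi=(\varepsilon/g^2)^\alpha/g$. We round to rationals with error at most $\xi$. Lengths and window endpoints are rounded down. The closing time $b_0$ is $T$ rounded up, and the threshold $C$ is $K-\beta T$ rounded up.

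The construction takes time polynomial in $g$ and $\log W$. Only $b_0$ and $C$ depend on $\omega^*$.

A *tour* is a route through all customers. A tour that alternates between anchors and items *encodes* the assignment that puts its $i$-th item in bin $\pi(i)$.

**Lemma 4.** *Let $g$ be large. Every assignment of weight $\omega^*$ is encoded by a tour of fuel cost at most $C$. Every tour of fuel cost at most $C$ encodes an assignment of weight $\omega^*$.*

*Proof.* The windows of different runs are disjoint. In a feasible alternating tour, the $i$-th anchor therefore has the signature of $A_i$. Both arcs at the $i$-th item then refer to bin $\pi(i)$, and each base length $\ell_e$ occurs exactly once.

Index the arcs by their base lengths, and let $d_e$ be the unrounded lengths. If the encoded assignment has weight $\omega$, then

$$\sum_e d_ek_e^*=K,\qquad \sum_e d_ez_e^*=T+\varepsilon\theta(\omega-\omega^*).\tag{4}$$

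Given an assignment of weight $\omega^*$, visit the anchors in index order and use the paces $z_e^*$. Anchor $A_i$ is reached at time $i\sigma+o(1)$, and all windows are met. By (4), the vehicle returns by time $T$, and it pays at most

$$\sum_ed_e(k_e^*-\beta z_e^*)=K-\beta T.$$

Conversely, take a tour of cost at most $C$. Let its arcs have rounded lengths $d_e'$, curves $c(e)$ and paces $x_e$. Then

$$\sum_e d'_ek_{c(e)}+\sum_ed'_e\psi_{c(e)}(x_e)=\text{cost}+\beta b_0\le K+O(\xi).\tag{5}$$

*The tour alternates.* For some $r\ge0$, it has $g-r$ arcs from anchors to items, $g-r$ arcs from items to anchors, and $2r$ other arcs. Since $K=g(k_1+k_2)+o(1)$, the first sum in (5) is at least $K+r\max\{k_1,k_2\}-o(1)$. Hence $r=0$.

*Every pace is close to a minimizer.* By (4) and (5), $\psi_{c(e)}(x_e)=O(g\xi)$ for every arc. By (2), $x_e$ is within $O(\varepsilon/g^2)$ of some $z_e\in Z_{c(e)}(\beta)$. Since $\sum_ed_e'x_e=b_0$, equation (4) gives

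$$\sum_ed_e(z_e-z_e^*)=\varepsilon\theta(\omega^*-\omega)+O(\varepsilon/g).\tag{6}$$

*The minimizers are the intended ones.* We have $|d_e-\ell_e|=O(\varepsilon W)$ and $|\omega^*-\omega|\le gW$. So (6) implies

$$\sum_e(z_e-z_e^*)+\sum_e\rho^e(z_e-z_e^*)=O(g\rho^{2g+2}).\tag{7}$$

In particular, the first sum is $O(2^{-g})$. After multiplication by a fixed integer, it is an algebraic integer in a fixed number field, and all its conjugates are $O(g)$. If it were nonzero, its norm would have absolute value at least 1, so the sum would have absolute value at least $g^{-O(1)}$. Hence it is zero.

If $z_e\ne z_e^*$ for some $e$, the least such index makes the second sum $\Omega(\rho^{2g})$ in absolute value. This contradicts (7).

The left side of (6) thus vanishes, and $|\omega^*-\omega|=O(1/g)$. Both weights are integers, so they are equal. ∎

Give every customer the same integer dual $\mu>K+1$. A route then has reduced cost at most $C-n\mu$ exactly when it is a tour of fuel cost at most $C$.

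### 5.3 Lower bounds

**Proposition 3.** *Fix a non-uniform model. For all large odd $n$ and $12\le w\le n$, there is an instance with at most $w$ windows that satisfies the triangle inequality and has the following property. Any set of routes that contains an optimal route for every feasible closing time $b_0$ has at least $(w/12)^{n/2}$ members.*

*Proof.* Take $g=(n+1)/2$ items and $p=\lfloor w/2\rfloor$ bins of nearly equal size. Set $\omega(j,r)=(r-1)p^{j-1}$ and $W=p^g$. Distinct assignments then have distinct weights.

Choose any assignment and let $\omega^*$ be its weight. This choice changes the instance only through $b_0$. By Lemma 4, every optimal route encodes the chosen assignment. The number of assignments is at least

$$\frac{g!}{\lceil g/p\rceil^{g}}\ge\Bigl(\frac{p}{2\mathrm e}\Bigr)^g\ge\Bigl(\frac w{12}\Bigr)^{n/2}.\qquad∎$$

**Remark 2.** Every sufficient family is at least this large. So is the set of labels kept by any exact labeling algorithm that consults $b_0$ only when it closes a route, as that of Fukasawa et al. does. This holds whatever the dominance rule, provided each label represents one walk.

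To cover all algorithms we use ETH, which asserts that 3-SAT on $N$ variables has no $O^*(2^{cN})$ algorithm for some $c>0$. By the sparsification lemma (Impagliazzo et al. 2001), $N$ may be taken to count variables and clauses together. The textbook reduction to Subset Sum then gives a constant $\delta_0>0$ such that Subset Sum on $M$ numbers of $O(M)$ bits has no $O^*(2^{\delta_0M})$ algorithm.

**Proposition 4.** *Assume ETH and fix a non-uniform model. There are $\delta>0$ and $w_0$ with the following property. Let $w(n)$ be a polynomial-time computable integer function that satisfies $w(n)\le w(n+1)\le w(n)+1$, and $w_0\le w(n)\le n$ for large $n$. Then pricing with at most $w(n)$ windows cannot be solved in time $O^*(w(n)^{\delta n})$. The same holds for the JRSP with one vehicle.*

*Proof.* Put $s(g)=\lfloor\log_2w(2g-1)\rfloor-1$. Given a Subset Sum instance with $M$ numbers, where $M$ is large, take the least $g$ with $g\,s(g)\ge M$. Write $s=s(g)$. Minimality and $s\le s(g-1)+1$ give

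$$gs\le M+2g,\qquad g\le\frac{M}{\log_2w_0-2}+1.$$

Split the numbers into $g$ groups of size $s$, padding with zeros. The groups are the items. The bins are the $p=2^s\le g$ subsets of $\{1,\dots,s\}$. Let $\omega(j,r)$ be the sum of the numbers that the subset $r$ selects from group $j$.

The Subset Sum instance is solvable exactly when some assignment has the target weight. There are at most $2^{g+p}\le4^g$ vectors of bin sizes. For each vector, apply Lemma 4. The resulting instance has at most $2p\le w(n)$ windows.

Since $w(n)<2^{s+2}$, an algorithm with the stated running time and $\delta\le1$ would solve Subset Sum in time

$$O^*\bigl(4^g\,2^{2\delta g(s+2)}\bigr)\le O^*\bigl(2^{2\delta M+10g}\bigr).$$

For small $\delta$ and large $w_0$, this contradicts ETH. ∎

### 5.4 A matching upper bound

**Proposition 5.** *For every fuel model, an instance with $w$ windows has a sufficient family of size $(w+1)^{O(n)}$. Its pricing problem can be solved in time $O^*((w+1)^{O(n)})$.*

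For each curve, split $[1/u,\infty)$ into finitely many points and open intervals. Choose them so that $\varphi$ is convex or concave on each interval, and constant on the unbounded one. A *color* is a curve together with one of its parts. Let $\gamma$ be the number of colors.

A *colored path* gives each arc a color of its own curve. Its *profile* lists the total length of each color. A profile is *minimal* if no other profile is componentwise smaller.

**Lemma 5.** *The colored Hamiltonian paths from $i$ to $j$ on a customer set $B$ have at most $(\gamma^22^\gamma)^{|B|}$ minimal profiles.*

*Proof.* Fix the colors of the arcs that enter and leave each vertex. There are at most $\gamma^{2|B|}$ choices. Let $\mathcal A_c$ consist of the sets of arcs that may take color $c$ and have the prescribed in-degrees and out-degrees in that color. Choosing one set from each $\mathcal A_c$ gives a Hamiltonian path exactly when the union is connected as an undirected graph.

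We follow Bodlaender et al. (2015). For an arc set $A$, define a vector $\chi_A$ over $\mathrm{GF}(2)$, indexed by the sets $X\subseteq B$ that contain $i$. Its entry is 1 when no arc of $A$ joins $X$ and $B\setminus X$. If $A\cup A'$ has $r$ components, then $\langle\chi_A,\chi_{A'}\rangle=2^{r-1}\bmod 2$. This equals 1 exactly when $A\cup A'$ is connected.

Scan $\mathcal A_c$ by increasing total length, and select a set whenever its vector is independent of those already selected. At most $2^{|B|}$ sets are selected. Every $\chi_A$ is a sum of vectors of selected sets that are no longer than $A$. So if $A\cup A'$ is connected, one of these sets can replace $A$ and keep the union connected.

Making this replacement for each color in turn shows that selected sets attain every minimal profile. There are at most $2^{\gamma|B|}$ combinations of them. ∎

*Proof of Proposition 5.* A prefix of a path with a minimal profile also has a minimal profile. By Lemma 5, dynamic programming over $(B,i,j)$ therefore stores one path for each minimal profile in time $O^*(2^{O(n)})$.

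The window endpoints and the open intervals between them form fewer than $4w$ *periods*. Take any scheduled walk. The customers served in one period form a consecutive block $B$, running from $i$ to $j$, and each of their windows contains that period. Keep the service times of $i$ and $j$ fixed. Any reordering or retiming between them then respects all windows.

We first arrange that arcs of the same color in this block have the same pace, at no extra cost. If two arcs of one curve have paces in the same bounded interval of concavity, shift time between them until one pace reaches an endpoint. By concavity and lower semicontinuity, one of the two directions does not increase the cost. Repeat until each such interval holds at most one arc. Then equalize the paces within each interval of convexity, using Jensen's inequality.

The time and cost of the block are now nonnegative linear functions of its profile. We may thus replace it by a stored path whose profile is no larger, and spend any spare time waiting.

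Hence the concatenations of stored paths, at most one per period, form a sufficient family. There are at most $(4w)^n$ ways to assign each customer to a period or leave it out. Each gives $2^{O(n)}$ concatenations.

It remains to test a fixed route against the threshold. Choose a piece for each arc, in $2^{O(n)}$ ways. What remains is a system of polynomial inequalities of bounded degree in $O(n)$ speeds, times and arc costs. Squared slack variables and a sum of squares turn it into one equation of bounded degree in $O(n)$ variables. The solvability of such an equation over the reals can be decided in time $O^*(2^{O(n)})$ (Renegar 1992). ∎

## 6 The Pollution Routing Problem

Fukasawa et al. also apply their algorithm to the pollution routing problem. There an arc costs $d\,(f(v)+\chi y)$, where $y$ is the demand still on board and $\chi>0$. The driver is paid $c_L\ge0$ per unit of time until the vehicle returns. Fix rational $\chi$ and $c_L$, and one convex piece $([l,u],f)$.

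Proposition 5 does not apply to this cost, because every load gives a different curve. A single deadline now suffices for the lower bound.

**Proposition 6.** *In this model, let customers have no time windows. For all large odd $n$, there is an instance in which $((n+1)/2)!$ routes are needed to contain an optimal route for every feasible $b_0$. Under ETH, pricing has no $O^*(n^{\delta n})$ algorithm for some $\delta>0$.*

*Proof.* Choose a rational $\beta>c_L$ so large that $f(v)+\beta/v$ strictly decreases on $[l,u]$. Put $k=f(u)+\beta/u$. Every feasible tour, with loads $y_e$, satisfies

$$\text{cost}+(\beta-c_L)b_0\ \ge\ H:=\sum_ed_e(k+\chi y_e).\tag{8}$$

Equality requires speed $u$ on every arc, no waiting, and a return exactly at $b_0$. So it can be attained exactly when the tour has length $ub_0$.

Use the items and anchors of Section 5.2. Give each item the demand $R=10g^3$, and give $A_i$ the demand $R+g-i$ for $0<i<g$. Call a tour *ordered* if it alternates and visits the anchors in index order. Let $K_e$ be the value of $k+\chi y$ on the $e$-th arc of an ordered tour. Then $K_{2i-1}-K_{2i}=\chi R$. Set

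$$d(A_{i-1},j)=1-\varepsilon\,\omega(j,\pi(i))K_{2i},\qquad d(j,A_i)=1+\varepsilon\,\omega(j,\pi(i))K_{2i-1},$$

and give all other arcs length $3/2$. Every ordered tour has $H=H^*:=\sum_eK_e$. If it encodes an assignment of weight $\omega$, its length is $2g+\varepsilon\chi R\,\omega$.

Next we exclude the other tours. Let $D_c$ be the distance traveled before reaching customer $c$. Then

$$H=k\sum_ed_e+\chi R\sum_cD_c+\chi\sum_{i=1}^{g-1}(g-i)D_{A_i}.$$

First take $\varepsilon=0$. Alternating tours minimize the first two terms. Among them, the third term is at most $\chi g^3$, and the index order minimizes it with a margin of at least $2\chi$. A tour that does not alternate has an arc between two items, which raises the second term by at least $\chi R/2=5\chi g^3$. So every unordered tour has $H\ge H^*+2\chi$.

We can therefore choose $\varepsilon>0$, with $1/\varepsilon$ polynomial in $g$ and $W$, so that all lengths stay positive and every unordered tour has $H>H^*$.

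Set $b_0=(2g+\varepsilon\chi R\,\omega^*)/u$. By (8), the tours of cost at most $H^*-(\beta-c_L)b_0$ are exactly the ordered tours of weight $\omega^*$. With large equal duals, this statement replaces Lemma 4. The first claim follows as in Proposition 3, with $g$ bins of size one. The second follows as in Proposition 4, with $w(n)=n$. ∎

## 7 Conclusion

Among the fuel models of Definition 1, the uniform models are exactly those for which $2^{O(n)}$ partial routes always suffice. Every other model needs $w^{\Theta(n)}$ in the worst case. Within the convex model, set dominance improves the worst case of the original rule from at least $5^{n-o(n)}$ to $O^*(4^n)$.

We have not determined whether the base 4 is optimal for uniform models. We also leave open the exact constant in the exponent for non-uniform models, and the curves with pieces of the excluded form $a-b/v$.

## Appendix A: Proof of Proposition 2

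Choose the unit of distance so that $l<1<u$. Then $\varphi$ is strictly convex near 1.

**The network.** Take an $m\times m$ grid with $m\ge2$, and place $5m$ *grid customers* in each cell. Number them $1,\dots,5m^3$. Add anchors $A_1,\dots,A_{4m^2}$, and let $A_0$ be the depot. Thus $n=5m^3+4m^2$.

Divide the indices $1,\dots,4m^2$ into four consecutive *phases* of size $m^2$, and give each index a line of the grid. Phases 1 and 3 each use every row $m$ times. Phases 2 and 4 each use every column $m$ times. The usable arcs are:

- from each grid customer to every customer in the next cell of its row or column;
- from $A_{b-1}$ to every customer in the first cell of line $b$;
- from every customer in the last cell of line $b$ to $A_b$;
- from the last anchor to the depot.

All other arcs are too long to be feasible. Usable arcs have length 1, with one exception. An arc that enters grid customer $i$ along a column, or from an anchor that starts a column, has length $1+\eta2^i$. Grid customer $i$ has service duration $\varepsilon2^i$, and anchors have none.

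**The windows.** Let $L=m^2(m+1)$. Anchor $A_b$ has the window $[b(m+1)-1,\ b(m+1)+1]$, except that the anchors ending phases 1, 2 and 3 have the windows

$$[L,L],\qquad[2L-\delta,\ 2L+1],\qquad[3L-1,\ 3L+\delta].$$

Grid customers and the depot have the window $[0,5L]$. We choose $\delta$, then $\varepsilon$, then $\eta$, each positive and sufficiently small. The capacity does not bind. The duals are so large that a walk can beat a label only if it visits the same customers.

**The labels.** Call a walk *regular* if it visits all anchors and ends at the last one. The windows force the order of the anchors. Grid arcs only increase coordinates, so a regular walk follows line $b$ between $A_{b-1}$ and $A_b$.

Let $e_c$ be the sum of $2^i$ over the grid customers visited in phase $c$. Phase $c$ takes service time $\varepsilon e_c$. Its length is $L$ for odd $c$ and $L+\eta e_c$ for even $c$. The vector $e=(e_1,\dots,e_4)$ determines the customers of each phase.

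In each cell, any split into four groups of $m$ visited customers and one group of $m$ unvisited customers can occur. The number of vectors $e$ is therefore

$$\left(\frac{(5m)!}{(m!)^5}\right)^{m^2}=5^{n-o(n)}.$$

For a regular walk $P$, consider the label that declares only the last anchor of phase 1 active. Its pace in phase 1 is $\lambda^0=1-\varepsilon e_1/L$. At $\eta=0$, its feasible paces after phase 1 form the interval with endpoints

$$\lambda^-=1-\frac{\delta+\varepsilon e_2}{L},\qquad\lambda^+=1+\frac{\delta-\varepsilon(e_2+e_3)}{2L}.$$

The lower endpoint comes from the earliest time $2L-\delta$, and the upper one from the deadline $3L+\delta$. All other constraints after phase 1 are slack, and $\lambda^-<\lambda^0<\lambda^+$.

**No walk beats this label.** A competitor $P'$ must visit the same customers, so it is regular. Its vector $e'$ satisfies $\sum_ce'_c=\sum_ce_c$. There are four cases. In the first three, we initially take $\eta=0$.

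1. Suppose $e_1'\ne e_1$. At pace $\lambda^0$, the label has a constant pace on the whole walk. The competitor has the same total length and service time. By the equality case of Jensen's inequality, it can match the cost only by using pace $\lambda^0$ throughout. It then misses the window $[L,L]$.

2. Suppose $e_1'=e_1$ and $e_2'<e_2$. Phase 1 of $P'$ costs at least as much as that of the label. To match the label at pace $\lambda^-$, the competitor must use this pace throughout phases 2 to 4. It then serves the last anchor of phase 2 before time $2L-\delta$.

3. Suppose $e_1'=e_1$ and $e_4'<e_4$. Then $e_2'+e_3'>e_2+e_3$. The same argument at pace $\lambda^+$ shows that $P'$ misses the deadline $3L+\delta$.

4. Otherwise $e_1'=e_1$, $e_2'\ge e_2$ and $e_4'\ge e_4$. After phase 1, the competitor is at least as long as $P$ and has the same service time. By Jensen's inequality it is never cheaper. For $\eta>0$ it is strictly more expensive unless $e'=e$.

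In the first three cases, $P'$ is strictly more expensive at one pace of the label. This persists for small $\eta>0$. Indeed, the label's endpoints, times and costs are continuous in $\eta$. The competitor's cost is nondecreasing in $\eta$ and lower semicontinuous in the finishing time, and there are finitely many pairs of walks.

**The label is generated.** Suppose some walk beat one of its ancestors. Appending the rest of $P$ to that walk, and waiting where needed, would give an elementary walk that beats the label itself. So no ancestor is discarded.

The algorithm therefore keeps a label for every vector $e$. A walk with a different vector cannot even match that label at all its speeds, so the count does not depend on ties. ∎
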